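# ON THE BEST POSSIBLE RATE OF CONVERGENCE TO THE LIMIT OF VISCOSITY ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colao obtained the rate $n^{-(1-1/q)}$ for viscosity iterations in $q$-uniformly smooth Banach spaces, assuming that the contraction coefficient is below $1/q$ and that the variational inequality defining the limit holds on the whole range of the mapping. We compare the iteration with all methods, deterministic or randomized, that know the mapping only through its values on a bounded convex set. Under the same range condition, we show that the best worst-case error in every space $X=\ell^s(Y)$, $1<s<\infty$, has order $1/(n\rho_X^{-1}(1/n))$, where $\rho_X$ is the modulus of smoothness, and that the viscosity iteration attains it. Consequently, a Banach space $Y$ is $q$-uniformly smooth if and only if some method attains Colao's rate uniformly in $\ell^2(Y)$. For nonexpansive mappings with a Hölder error bound of exponent $\gamma$, we prove the rate $n^{-\gamma(1-1/q)}$ and show that no method improves it in $\ell^q$, $1<q\le2$. Finally, in $L^s[0,1]$ with $1<s<\infty$, $s\ne2$, no terminating method approximates the nearest fixed point of every nonexpansive retraction to an arbitrary prescribed accuracy.

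**Key Words and Phrases:** Nonexpansive mapping, viscosity iteration, modulus of smoothness, error bound, oracle complexity.

**2020 Mathematics Subject Classification:** 47J26, 47H09, 46B20, 65J15, 68Q17.

## 1. Introduction

Given a nonexpansive mapping $T$ and a contraction $f$, Moudafi's viscosity iteration [12]

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n \tag{1.1}$$

is designed to converge in norm to one particular fixed point of $T$. Most quantitative results on fixed point iterations concern instead the residual $\|x_n-Tx_n\|$. Upper bounds for the residual are given in [1, 7] for Krasnoselskii–Mann iterations and in [17] for (1.1). Lower bounds for large classes of methods appear in [8, 15, 22]. For the distance to the selected point, Colao proved the following.

**Theorem 1.1.** [5] *Let $C$ be a closed convex subset of a $q$-uniformly smooth space, $1<q\le2$. Let $T:C\to C$ be quasi-nonexpansive and $f:C\to C$ a $\kappa$-contraction. Assume that some $\tilde p\in Fix(T)$ satisfies*

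$$\langle f(\tilde p)-\tilde p,\,j_q(y-\tilde p)\rangle\le0\qquad\forall y\in T(C). \tag{1.2}$$

*If $\alpha_n=1/n$, then $\|x_n-\tilde p\|=O(n^{-\min\{1-1/q,\,1-\kappa\}})$, with an extra factor $(\log n)^{1/q}$ when $\kappa=1/q$.*

A lower bound of order $n^{-(1-1/q)}$ for the Halpern iteration itself, where $f$ is constant, is due to Colao and Marino [6]. In Euclidean and Hilbert spaces, Barros, Guigues, Behling and Santos [2] and Sulaver [19] obtained the rate $n^{-\gamma/(4-2\gamma)}$ for operators with a descent property, under Hölder error bounds for the underlying feasibility problem.

These results analyse particular schemes. They leave open whether the loss of speed in a space of poor smoothness is a defect of (1.1) or belongs to the problem. A method that stores all past values of $T$ and combines them nonlinearly might do better.

The aim of this paper is to settle this question for a large class of spaces. We prove three results.

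1. Under (1.2) and on bounded sets, the iteration (1.1) with suitable steps is worst-case optimal among all methods, up to a constant, in every space $\ell^s(Y)$ with $1<s<\infty$ (Theorem 3.1). The same holds in infinite-dimensional Hilbert, Lebesgue and Sobolev spaces with exponent in $(1,\infty)$. This gives a converse to Theorem 1.1: its rate, attained uniformly by any method in $\ell^2(Y)$, forces $Y$ to be $q$-uniformly smooth (Corollary 3.2).
2. For nonexpansive mappings on bounded sets, (1.2) can be replaced by a Hölder error bound. The rate becomes $n^{-\gamma(1-1/q)}$, and in $\ell^q$ it is optimal among all methods (Theorem 3.3). Up to a logarithmic factor, a single mapping defeats a given method at all times.
3. In $L^s[0,1]$, $s\neq2$, the limit of (1.1) cannot be exchanged for the nearest fixed point. The latter cannot be approximated with a guarantee by any terminating method, even for retractions (Theorem 3.5).

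The upper bounds adapt arguments from [2, 5, 17]; the main contribution is the lower bounds. These use the resisting oracles of Nemirovsky and Yudin [13] and the device of revealing hidden coordinates one at a time (see [4]). The difficulty here is to build mappings that are nonexpansive for a non-Euclidean norm and also satisfy the variational inequality. A characterization of Banach space geometry by optimal rates, similar in spirit, is known in online learning [18].

## 2. Preliminaries

### 2.1. Smoothness

All spaces are real and nonzero. We write $J$ for the normalized duality mapping. In a smooth space, $j_q$ denotes the derivative of $\|\cdot\|^q/q$, for $q>1$. The modulus of smoothness

$$\rho_X(t)=\sup\Big\{\tfrac12\big(\|v+tw\|+\|v-tw\|\big)-1:\ \|v\|=\|w\|=1\Big\}$$

is convex and satisfies $(t-1)^+\le\rho_X(t)\le t$. The space is uniformly smooth if $\rho_X(t)=o(t)$ as $t\to0$, and $q$-uniformly smooth if $\rho_X(t)=O(t^q)$.

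For $n\ge1$ there is a unique $t_n\in(0,2]$ with $\rho_X(t_n)=1/n$. Put

$$\varepsilon_n(X)=\frac{\rho_X(t_n)}{t_n}=\frac1{n\,\rho_X^{-1}(1/n)}.$$

Since $t_n$ decreases,

$$\varepsilon_n\ge\frac1{2n},\qquad \varepsilon_{n+1}\ge\frac n{n+1}\,\varepsilon_n. \tag{2.1}$$

By monotonicity of $\rho_X(t)/t$, the space $X$ is uniformly smooth if and only if $\varepsilon_n(X)\to0$. It is $q$-uniformly smooth if and only if $t_n\ge cn^{-1/q}$ for some $c>0$, that is, $\varepsilon_n(X)=O(n^{-(1-1/q)})$.

A space $Z$ is finitely representable in $X$ if its finite-dimensional subspaces embed into $X$ with distortion arbitrarily close to $1$. We collect some known facts.

**Proposition 2.1.**

1. *If $X$ is smooth, then $\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x+y)\rangle$.*
2. *If $X$ is $q$-uniformly smooth, then $\|j_q(x)-j_q(y)\|\le H\|x-y\|^{q-1}$ for some constant $H$.*
3. *For every $Y$ there is $K$ such that $\rho_Y\le\rho_{\ell^2(Y)}\le K\rho_Y$.*
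4. *If $X$ is infinite-dimensional and $q_X$ is the supremum of its Rademacher types, then $\ell^{q_X}$ is finitely representable in $X$.*

Part (1) is the subgradient inequality. For (2), Xu's inequality $\|x+h\|^q\le\|x\|^q+q\langle h,j_q(x)\rangle+K_q\|h\|^q$ from [20], together with convexity, gives

$$q\langle h,j_q(y)-j_q(x)\rangle\le K_q\|h\|^q+K_q\|x-y\|^q,$$

and one takes $\|h\|=\|x-y\|$. Part (3) is due to Figiel and Pisier (see [10, Section 1.e]), and (4) is the Maurey–Pisier theorem [11].

### 2.2. Mappings, iterations and methods

Unless stated otherwise, $C$ is a nonempty closed convex set of diameter at most $D<\infty$, and $f:C\to C$ is a $\kappa$-contraction, $0\le\kappa<1$. A mapping $T:C\to C$ is quasi-nonexpansive if $Fix(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in Fix(T)$. In (1.1) we always use

$$\alpha_n=\frac a{n+a},\qquad a\ge\frac4{1-\kappa}. \tag{2.2}$$

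In an arbitrary Banach space we read (1.2) as

$$\tilde p\in Fix(T),\qquad\langle f(\tilde p)-\tilde p,\varphi\rangle\le0\quad\forall y\in T(C),\ \forall\varphi\in J(y-\tilde p). \tag{V}$$

Adding the inequalities for two such points shows that $\tilde p$ is unique.

**Theorem 2.2.** [21] *If $X$ is uniformly smooth and $T:C\to C$ is nonexpansive with a fixed point, then exactly one $\tilde p\in Fix(T)$ satisfies*

$$\langle f(\tilde p)-\tilde p,\,j_q(p-\tilde p)\rangle\le0\qquad\forall p\in Fix(T). \tag{2.3}$$

In particular, every nonexpansive retraction in a uniformly smooth space satisfies (V).

We need a uniform form of Chung's lemma (cf. [16]).

**Lemma 2.3.** *Let $a\ge1$, $0<\beta\le1$ and $0\le u_n\le A$. Suppose that*

$$u_{n+1}\le\Big(1-\frac2{n+a}\Big)u_n+\frac A{(n+a)^{1+\beta}},\qquad n\ge1.$$

*Then $u_n\le(1+a)A(n+a)^{-\beta}$ for all $n$.*

*Proof.* The case $n=1$ is clear. With $m=n+a$, the inductive hypothesis gives

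$$u_{n+1}\le(1+a)Am^{-\beta}(1-1/m)\le(1+a)A(m+1)^{-\beta}.\qquad\square$$

A **method** on $C$ is a sequence of measurable rules

$$x_n=\Phi_n(\xi,Tx_1,\dots,Tx_{n-1})\in C,\qquad n\ge1,$$

where $\xi$ is a random seed. The rules may depend in any way on $X$, $C$, $f$ and the class of mappings considered, but not on $T$ itself. No restriction is placed on memory or computation, and $x_n$ need not lie in the span of earlier values. Iteration (1.1) is a method.

We say that $X$ **admits the rate** $(r_n)$ if the following holds. For every $C\subset X$ of diameter at most $1$, every $u\in C$ and every $n$, some method satisfies

$$\mathbb P(\|x_n-\tilde p\|\le r_n)\ge2/3$$

for all nonexpansive $T:C\to C$ that fulfil (V) with $f\equiv u$.

## 3. Main results

**Theorem 3.1.** *Let $X$ be a Banach space.*

(i) *If $T:C\to C$ is quasi-nonexpansive and satisfies (V), then the iteration (1.1), (2.2) satisfies*

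$$\|x_n-\tilde p\|\le10aD\,\varepsilon_n(X)\qquad\forall n\ge1.$$

(ii) *Let $1<s<\infty$, and let $Y$ be a Banach space such that $\ell^s(Y)$ is finitely representable in $X$. For every $n\ge1$ and $\delta>0$ there are a compact convex set $C\subset X$ of diameter at most $1$ and a point $u\in C$ with the following property. For every method on $C$ there is a strict contraction $T:C\to C$, satisfying (V) with $f\equiv u$, such that*

$$\mathbb P\big(\|x_n-\tilde p\|\ge c_s\,\varepsilon_n(Y)\big)\ge1-\delta.$$

*The constant $c_s>0$ depends only on $s$.*

*Proof of (i).* Write $\Delta_n=\|x_n-\tilde p\|$, $A=10aD$ and $g=f(\tilde p)-\tilde p$. For $n\le a+1$, (2.1) gives $\Delta_n\le D\le A\varepsilon_n$.

Let $n\ge a$ and assume $\Delta_n\le A\varepsilon_n$. Put $y=(1-\alpha_n)(Tx_n-\tilde p)$ and $b=\|y\|\le(1-\alpha_n)\Delta_n$. Then

$$\Delta_{n+1}\le\kappa\alpha_n\Delta_n+\|y+\alpha_ng\|.$$

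Suppose first that $b\le aD\varepsilon_n$. Since $\alpha_n\le\min\{1/2,\,2a\varepsilon_n\}$ and $n\ge4$,

$$\Delta_{n+1}\le(A/2+3aD)\varepsilon_n=\tfrac45A\varepsilon_n\le A\varepsilon_{n+1}.$$

Suppose now that $b>aD\varepsilon_n$, so that $\alpha_nD/b<t_n$. Condition (V) gives $\|y-\alpha_ng\|\ge b$. Hence

$$\|y+\alpha_ng\|\le b+2b\,\rho_X(\alpha_nD/b)\le b+2\alpha_nD\varepsilon_n.$$

As $2D\le(1-\kappa)A/2$ and $(1-\kappa)\alpha_n\ge2/n$, we obtain

$$\Delta_{n+1}\le\big(1-\tfrac12(1-\kappa)\alpha_n\big)A\varepsilon_n\le(1-1/n)A\varepsilon_n\le A\varepsilon_{n+1}.$$

*Proof of (ii).* We turn one pair of vectors at which $Y$ is poorly smooth into a large Euclidean subspace, at every point of which the norm is poorly smooth in one fixed direction. We then hide the fixed point in that subspace. Put $N=2n$ and $t_n=\rho_Y^{-1}(1/n)$.

**Step 1: the subspace.** Choose unit vectors $v,w\in Y$ with

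$$\tfrac12\big(\|v+t_nw\|+\|v-t_nw\|\big)\ge1+1/N.$$

Let $G$ be a centred Gaussian variable with $\mathbb E|G|^s=1$, and define

$$\psi(r,t)=\big(\mathbb E\|rGv+tw\|^s\big)^{1/s}.$$

This seminorm is even in each variable, so it is nondecreasing in $|r|$ and $|t|$. Also $\psi(1,0)=\psi(0,1)=1$. Thus $\max\{|r|,|t|\}\le\psi(r,t)\le|r|+|t|$.

The function $r\mapsto\frac12(\|rv+t_nw\|+\|rv-t_nw\|)-r$ is nonnegative and nonincreasing on $[0,\infty)$. It is therefore at least $1/N$ on $[0,1]$. By Hölder's inequality and the symmetry of $G$,

$$\psi(1,t_n)\ge\mathbb E\big(|G|^{s-1}\|Gv+t_nw\|\big)\ge1+\frac{b_s}N,\qquad b_s:=\mathbb E\big(|G|^{s-1}1_{\{|G|\le1\}}\big)\in(0,1].$$

Convexity gives $\psi(1,t_n/b_s)\ge1+1/N$. Hence there is $\mu$ with

$$\psi(1,\mu)=1+\frac1N,\qquad\frac1N\le\mu\le\frac{t_n}{b_s}. \tag{3.1}$$

Set

$$\lambda=1-\frac1N,\qquad h_i=\frac{\lambda^{2i}}{2\mu N^{3/2}}\quad(1\le i\le N),$$

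and fix an integer $M\ge N^4/(\delta h_N^2)$.

Let $|\cdot|$ be the Euclidean norm of $\mathbb R^{NM}$, with standard basis $(e_l)$, and let $G_l$ be independent copies of $G$. The map $(z,t)\mapsto(\sum_lz_lG_l)v+tw$ embeds $\mathbb R^{NM}\times\mathbb R$, with norm $\psi(|z|,t)$, isometrically into $L^s(Y)$. Approximation by simple functions shows that $L^s(Y)$ is finitely representable in $\ell^s(Y)$, and hence in $X$. We may therefore regard $\mathbb R^{NM}\times\mathbb R$ as a subspace of $X$ with

$$\psi(|z|,t)\le\|(z,t)\|\le(1+\zeta)\,\psi(|z|,t),\qquad\zeta=\frac1{4N^2}. \tag{3.2}$$

Take $C=\{(z,t):|z|\le1,\ |t|\le1\}$ and $u=(0,1)$. The diameter of $C$ is at most $5$; we rescale at the end.

**Step 2: the mappings.** Split the $NM$ indices into $N$ blocks of size $M$, and choose an index $\sigma_i$ in the $i$-th block. Put

$$\bar z=\sum_{i=1}^Nh_ie_{\sigma_i},\qquad\tilde p=(\bar z,0).$$

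Then $|\bar z|\le1/(2\mu N)\le1/2$. Define $d(z)\in\mathbb R^{N-1}$ by

$$d_i(z)=\min\{(h_i-z_{\sigma_i})^+,\ \lambda h_i\},$$

and let

$$T(z,t)=\Big(\bar z-\lambda\sum_{i<N}d_i(z)e_{\sigma_{i+1}},\ -\lambda\mu|d(z)|\Big). \tag{3.3}$$

Since $0\le\lambda d_i\le h_{i+1}$ and $\mu|d|\le\mu|\bar z|\le1$, the mapping $T$ sends $C$ into $C$. Clearly $T\tilde p=\tilde p$. The map $d$ is nonexpansive for the Euclidean norms. By (3.1) and (3.2), the Lipschitz constant of $T$ in $X$ is at most

$$(1+\zeta)\lambda\psi(1,\mu)=(1+\zeta)(1-N^{-2})<1.$$

To check (V), let $y\in T(C)$ with $y\ne\tilde p$. Then $y-\tilde p$ is a positive multiple of a vector $y_0=(\hat z,-\mu)$ with $|\hat z|=1$. We have

$$\|y_0+\mu(u-\tilde p)\|=\|(\hat z-\mu\bar z,0)\|\le(1+\zeta)\Big(1+\frac1{2N}\Big)<1+\frac1N\le\|y_0\|.$$

It follows that $\langle u-\tilde p,\varphi\rangle<0$ for every $\varphi\in J(y_0)$, which proves (V).

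**Step 3: each evaluation reveals one index.** Define $T^{(k)}:C\to C$ by (3.3), with $d_i(z)$ replaced by the constant $\lambda h_i$ for all $i\ge k$. Since $\lambda^2h_i=h_{i+1}$, this mapping depends only on $\sigma_1,\dots,\sigma_k$. Moreover,

$$T^{(k)}(z,t)=T(z,t)\quad\text{if } z_{\sigma_i}\le h_i/N\text{ for all }i\ge k. \tag{3.4}$$

Fix a method. Choose the $\sigma_i$ uniformly in their blocks, independently of each other and of the seed. Run the method, answering its $k$-th evaluation with $T^{(k)}$, and let $(z^k,t^k)$ be the resulting points.

The vector $z^k$ is independent of $\sigma_i$ for $i\ge k$. At most $N^2/h_N^2$ of its coordinates exceed $h_N/N$ in modulus. By the choice of $M$ and a union bound, with probability at least $1-\delta$,

$$|z^k_{\sigma_i}|\le h_N/N\qquad\text{whenever }k\le n\text{ and }k\le i\le N. \tag{3.5}$$

By Fubini's theorem we may fix $\sigma$ so that (3.5) has probability at least $1-\delta$ over the seed.

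On this event, (3.4) and induction show that the run coincides up to time $n$ with the true run on $T$. Using $\lambda\ge1/2$ and $\lambda^{2N}\ge1/16$, we find

$$\|x_n-\tilde p\|\ge|z^n-\bar z|\ge\sqrt n\,\lambda h_N\ge\frac1{182\,n\mu}\ge\frac{b_s}{182}\,\varepsilon_n(Y).$$

Scaling $C$ by $1/5$ gives the assertion with $c_s=b_s/910$. $\square$

**Corollary 3.2.** *Let $Y$ be a Banach space, $1<s<\infty$ and $1<q\le2$.*

(a) *The space $X=\ell^s(Y)$ admits the rate $40\,\varepsilon_n(X)$, attained by (1.1). Every rate that it admits satisfies $r_n\ge c_s\varepsilon_n(X)$.*

(b) *$Y$ is $q$-uniformly smooth if and only if $\ell^2(Y)$ admits a rate $O(n^{-(1-1/q)})$. It is uniformly smooth if and only if $\ell^2(Y)$ admits a rate tending to zero.*

(c) *If $X$ is infinite-dimensional, $q$-uniformly smooth and $q_X=q$, then its best rate has order $n^{-(1-1/q)}$. This covers infinite-dimensional Hilbert spaces with $q=2$, and $\ell^s$, $L^s[0,1]$ and $W^{m,s}(\Omega)$ with $q=\min\{s,2\}$.*

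*Proof.* All upper bounds come from Theorem 3.1(i) with $\kappa=0$ and $a=4$. In (b) we also use Proposition 2.1(3).

All lower bounds come from Theorem 3.1(ii) with $\delta=1/2$. For (a), apply it with $X$ in place of $Y$, noting that $\ell^s(X)$ is isometric to $X$. For (b), it gives $r_n\ge c_2\varepsilon_n(Y)$, and the remarks after (2.1) apply. For (c), use Proposition 2.1(4) and take $Y=\ell^q$, $s=q$. Two disjointly supported unit vectors give $\rho_{\ell^q}(t)\ge(1+t^q)^{1/q}-1$. Hence $t_n^q\le3/n$ and $\varepsilon_n(\ell^q)\ge n^{-(1-1/q)}/3$. $\square$

We now replace (V) by the Hölder error bound

$$\operatorname{dist}(x,Fix(T))\le L\|x-Tx\|^\gamma\qquad\forall x\in C. \tag{3.6}$$

**Theorem 3.3.** *Let $1<q\le2$ and $0<\gamma\le1$.*

(i) *Let $X$ be $q$-uniformly smooth. Let $T:C\to C$ be nonexpansive with a fixed point and satisfy (3.6), and let $\tilde p$ solve (2.3). Then the iteration (1.1), (2.2) satisfies*

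$$\|x_n-\tilde p\|\le Kn^{-\gamma(1-1/q)},$$

*where $K$ depends only on $q,H,D,L,\gamma$ and $a$.*

(ii) *There are a closed convex set $C\subset\ell^q$ of diameter at most $2$ and a point $u\in C$ with the following property. Let $\delta>0$, and let $\omega_k>0$ satisfy $\sum_{k\ge0}\omega_k\le1$. For every method on $C$ there is a nonexpansive $T:C\to C$ with a fixed point, satisfying (3.6) with $L=2$, such that with probability at least $1-\delta$,*

$$\|x_n-\tilde p\|\ge\frac{\omega_{\lfloor\log_2n\rfloor}}{64}\,n^{-\gamma(1-1/q)}\qquad\text{for all }n\ge1. \tag{3.7}$$

*Here $\tilde p$ solves (2.3) with $f\equiv u$. If $\gamma=1$, then $T$ can be taken to be a retraction.*

*Proof of (i).* As in [17], subtracting consecutive steps gives

$$\|x_{n+2}-x_{n+1}\|\le\big(1-(1-\kappa)\alpha_{n+1}\big)\|x_{n+1}-x_n\|+D(\alpha_n-\alpha_{n+1}).$$

Lemma 2.3 with $\beta=1$ yields $\|x_n-Tx_n\|\le\|x_{n+1}-x_n\|+D\alpha_n=O(1/n)$. By (3.6), $\operatorname{dist}(x_n,Fix(T))=O(n^{-\gamma})$.

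Let $g$ and $\Delta_n$ be as before. By (2.3) and Proposition 2.1(2),

$$\langle g,j_q(x-\tilde p)\rangle\le HD\operatorname{dist}(x,Fix(T))^{q-1}.$$

Also $\|x_{n+1}-\tilde p-\alpha_ng\|\le(1-(1-\kappa)\alpha_n)\Delta_n$. Proposition 2.1(1) therefore gives

$$\Delta_{n+1}^q\le\big(1-(1-\kappa)\alpha_n\big)\Delta_n^q+qHD\,\alpha_n\operatorname{dist}(x_{n+1},Fix(T))^{q-1}.$$

Lemma 2.3 with $\beta=\gamma(q-1)$ concludes the proof. All constants depend only on the listed parameters.

*Proof of (ii).* The mapping will consist of passes of bubble sort through hidden coordinates.

**Step 1: the setting.** Let $(\Omega,\nu)$ be a countable measure space with a distinguished atom $o$ of mass $1$, and with infinitely many further atoms of each mass $2^{-l}$, $l\ge0$. Then $L^q(\nu)$ is isometric to $\ell^q$. Put

$$C=\Big\{x:\ 0\le x\le1,\ \int x\,d\nu\le1\Big\},\qquad u=1_{\{o\}}.$$

The set $C$ is closed, convex and contained in the unit ball.

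For $k\ge0$ and $1\le i\le N_k$, define

$$N_k=2^{k+2},\qquad c_k=\Big(\frac{\omega_k}{2N_k}\Big)^\gamma,\qquad\eta_k=\frac{c_k}{4N_k},\qquad h_{k,i}=\frac{c_k}2-i\eta_k\in\Big[\frac{c_k}4,\frac{c_k}2\Big].$$

Let $m_k$ be the least number of the form $2^{-l}$ with $m_k\ge c_k^{1/\gamma-1}$. Then

$$\omega_k/2\le N_km_kc_k\le\omega_k. \tag{3.8}$$

In Step 4 we shall choose distinct atoms $\sigma(k,i)\ne o$ of mass $m_k$. Let $\tilde p$ equal $1/2$ at $o$, equal $h_{k,i}$ at $\sigma(k,i)$, and vanish elsewhere. By (3.8), $\sum_{k,i}m_kh_{k,i}\le1/2$, so $\tilde p\in C$. We describe $x\in C$ through $y=x-\tilde p$, writing $y_o=y(o)$ and $y_{k,i}=y(\sigma(k,i))$.

**Step 2: the mapping.** Let $R$ replace $y_o$ by $\min\{y_o,0\}$. To define $S_k$, put

$$\tau_0=y_o,\qquad\tau_i=\min\{\tau_{i-1},y_{k,i}\}\quad(1\le i\le N_k),$$

and make the replacements

$$y_{k,i}\mapsto\max\{\tau_{i-1},y_{k,i}\},\qquad y_o\mapsto(1-m_k)y_o+m_k\tau_{N_k}.$$

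All other values are left unchanged.

Thus $S_k$ splits off from $o$ an atom of mass $m_k$, applies $(b,c)\mapsto(\min\{b,c\},\max\{b,c\})$ successively to this atom and each $\sigma(k,i)$, and averages the atom back into $o$. Sorting two coordinates of equal mass is nonexpansive in $L^q$, by convexity of $|\cdot|^q$. Averaging is nonexpansive by Jensen's inequality. Hence $S_k$ is nonexpansive.

The map $S_k$ preserves the integral, does not increase $y_o$, and does not decrease any other value. If $x\in C$ and $y_o\le0$, then every $\tau_i$ lies in $[-1/2,0]$, and so $S_kx\in C$. Therefore

$$Tx=\lim_{k\to\infty}S_k\cdots S_1S_0Rx$$

exists pointwise on $\Omega$. By Fatou's lemma, $T$ is a nonexpansive self-mapping of $C$. It fixes every point of

$$F=\{x\in C:\ y_o\le0\ \text{ and }\ y_o\le y_{k,i}\text{ for all }k,i\},$$

and $\tilde p\in F$. If $\gamma=1$, then all $m_k$ equal $1$ and the final value of $y_o$ is $\min\{y_o,0,\inf y_{k,i}\}$. In that case $T(C)=F$.

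**Step 3: the error bound and the limit.** Fix $x\in C$ and put $r=x(o)-(Tx)(o)$. Then

$$y_o^+\le r\le\min\{1,\|x-Tx\|\}.$$

Let $s_k$ be the value of the $y_o$-coordinate just before $S_k$ acts, so that $y_o-r\le s_k\le0$. Put $\theta_k=(s_k-\min_iy_{k,i})^+$. Since $x\ge0$, we have $\theta_k\le c_k$. Since $S_k$ lowers the value at $o$ by $m_k\theta_k$, we also have $\theta_k\le r/m_k$. Consequently

$$\theta_k\le c_k^{1-\gamma}(r/m_k)^\gamma\le r^\gamma.$$

Lowering $y_o$ to $\min\{y_o,0,\inf y_{k,i}\}\ge-1/2$ thus produces a point of $F$ within distance $r+r^\gamma\le2r^\gamma$ of $x$. This proves that $Fix(T)=F$ and that (3.6) holds with $L=2$.

The duality mapping $j_q$ acts pointwise by the increasing function $\phi(t)=|t|^{q-1}\operatorname{sgn}t$. For $x\in F$,

$$\langle u-\tilde p,j_q(x-\tilde p)\rangle=\tfrac12\phi(y_o)-\sum_{k,i}m_kh_{k,i}\,\phi(y_{k,i})\le\phi(y_o)\Big(\tfrac12-\sum_{k,i}m_kh_{k,i}\Big)\le0.$$

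So $\tilde p$ solves (2.3).

**Step 4: choice of the atoms.** Define $T^{(n)}$ like $T$, but stop each pass $S_k$ after $\min\{n,N_k\}$ comparisons. This self-mapping of $C$ depends only on the atoms $\sigma(k,i)$ with $i\le n$.

Suppose that $x\in C$ satisfies $x(\sigma(k,n))\le\eta_k$ for every $k$ with $N_k\ge n$. Then, for $n<i\le N_k$,

$$\tau_n\le y_{k,n}\le\eta_k-h_{k,n}\le-h_{k,i}\le y_{k,i}.$$

The later comparisons change nothing, and hence $Tx=T^{(n)}x$.

Fix a method. Reserve for each pair $(k,i)$ an infinite set of atoms of mass $m_k$, these sets being disjoint and not containing $o$. Suppose that all $\sigma(k,i)$ with $i<n$ have been chosen. Answering the $l$-th evaluation with $T^{(l)}$ for $l<n$ defines random points $\bar x_1,\dots,\bar x_n\in C$.

Along a reserved set, the values of these points tend to zero for every seed, and hence in probability. For each $k$ with $N_k\ge n$ we can therefore choose $\sigma(k,n)$ in its reserved set so that

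$$\mathbb P\Big(\max_{l\le n}\bar x_l(\sigma(k,n))>\eta_k\Big)\le\delta\,2^{-k-n-1}.$$

This recursion determines all the atoms, and with them $T$.

With probability at least $1-\delta$, none of these exceptional events occurs. In that case the true run on $T$ satisfies $x_n=\bar x_n$ for all $n$, and $x_n(\sigma(k,i))\le\eta_k\le c_k/8$ whenever $i\ge n$.

Let $2^k\le n<2^{k+1}$. At least $N_k/2$ indices satisfy $n\le i\le N_k$. By (3.8),

$$\|x_n-\tilde p\|^q\ge\frac{N_k}2\,m_k\Big(\frac{c_k}8\Big)^q\ge\frac{\omega_k}{4\cdot8^q}\Big(\frac{\omega_k}{8n}\Big)^{\gamma(q-1)}\ge\Big(\frac{\omega_k}{64}\Big)^qn^{-\gamma(q-1)}.$$

This is (3.7). $\square$

**Remark 3.4.** Put $\beta=\gamma(1-1/q)$. Different weights in (3.7) give three forms of optimality.

- Taking one weight equal to $1/2$ shows that the best worst-case error at time $n$ has exact order $n^{-\beta}$.
- Taking $\omega_k=1/((k+1)(k+2))$ gives a single mapping on which the error is at least $c\,n^{-\beta}/\log^2(n+1)$ for all $n$.
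- Concentrating the weights on a sparse set shows that, for any positive $r_n=o(n^{-\beta})$, no method has error $O(r_n)$ on each individual mapping.

The same conclusions hold in $L^s[0,1]$ for $1<s<\infty$, with $q=\min\{s,2\}$. Indeed, this space is $q$-uniformly smooth and contains $\ell^q$ isometrically.

In Hilbert space, (2.3) is a classical variational inequality, and for constant $f$ it defines the nearest fixed point. In a Banach space the classical problem is a different one: given $A:X\to X^*$, find

$$p^*\in Fix(T)\quad\text{with}\quad\langle p-p^*,Ap^*\rangle\ge0\qquad\forall p\in Fix(T). \tag{3.9}$$

It has a unique solution if $X$ is reflexive, $A$ is continuous and strictly monotone, and $Fix(T)$ is nonempty, bounded, closed and convex [9, Chapter III]. In $L^s$, the choice $Ax=j_s(x-u)$ gives the fixed point nearest to $u$.

We show that no terminating method solves (3.9). In the next theorem, methods may evaluate $T$ anywhere in $X$, and may decide when to stop from the seed and the answers received.

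**Theorem 3.5.** *Let $X=L^s[0,1]$ with $1<s<\infty$ and $s\ne2$, and let $A:X\to X^*$ be continuous and strictly monotone. There are $\varepsilon>0$ and nonexpansive retractions $T_0,T_1,\dots$ of $X$ onto closed convex subsets of one bounded set, with a common fixed point, for which the following holds. No method stops almost surely on every $T_k$ and returns, for every $k$, a point within $\varepsilon$ of the solution of (3.9) with probability at least $2/3$.*

*Proof.* The operator $A$ is not identically zero. After a translation and multiplication by a function with values $\pm1$, we may assume that $\varphi:=-A0$ is nonnegative and nonzero.

We use oscillating functions as in Opial's example [14]. Since $s\ne2$, there are $b_1,b_2\in(0,1]$ and $\theta\in(0,1)$ with

$$\frac{b_2}{b_1}<\frac\theta{1-\theta}<\Big(\frac{b_2}{b_1}\Big)^{s-1}.$$

Let $b$ be the $1$-periodic function equal to $b_1$ on $[0,\theta)$ and to $-b_2$ on $[\theta,1)$. Put $v_0=0$ and $v_k=b(k\,\cdot)$ for $k\ge1$. Then $v_k$ converges weakly to a positive constant, while $j_s(v_k)$ converges weakly to a negative constant.

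Consider the closed convex sets

$$F_k=\{w:\ -1\le w\le tv_k\text{ for some }t\in[0,1]\}.$$

They contain $0$ and lie in the unit ball. For $x\in X$ put

$$h(t)=\int(x-tv_k)^+\,j_s(v_k).$$

Let $t$ be the least point of $[0,1]$ at which $h\le0$, and let $t=1$ if there is none. Since $h$ is continuous, $(t'-t)h(t)\le0$ for all $t'\in[0,1]$. Define

$$T_kx=\max\{-1,\min\{x,tv_k\}\}\in F_k.$$

If $w\in F_k$ and $w\le t'v_k$ with $t'\in[0,1]$, then

$$\begin{aligned}\langle x-T_kx,j_s(w-T_kx)\rangle&=\int(x-tv_k)^+j_s(w-tv_k)-\int(x+1)^-j_s(w+1)\\&\le|t'-t|^{s-1}\operatorname{sgn}(t'-t)\,h(t)\le0.\end{aligned}$$

This is the usual criterion for a sunny nonexpansive retraction [3]. Indeed, taking $w=x\in F_k$ gives $T_kx=x$. Adding the inequalities for two points gives $\|T_kx-T_ky\|^s\le\langle x-y,j_s(T_kx-T_ky)\rangle$, so $T_k$ is nonexpansive.

For fixed $x$, the number $h(0)=\int x^+j_s(v_k)$ either vanishes for all $k$ or has a negative limit. Hence

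$$T_kx=T_0x\qquad\text{for all sufficiently large }k. \tag{3.10}$$

Let $p_k$ solve (3.9) for $T_k$. Since $\varphi\ge0$ and $F_0=\{-1\le w\le0\}$, we have $p_0=0$. For $k\ge1$ we have $\langle v_k-p_k,Ap_k\rangle\ge0$. If a subsequence of $(p_k)$ tended to $0$, continuity of $A$ would give $\lim\int v_k\varphi\le0$, whereas this limit is positive. So there is $\varepsilon>0$ with $\|p_k\|\ge3\varepsilon$ for all large $k$.

Suppose that a method as in the statement exists. For almost every seed, its run on $T_0$ uses finitely many points. By (3.10), its run on $T_k$ is identical for all large $k$. Thus, for large $k$, its output on $T_k$ lies within $\varepsilon$ of $0$ with probability greater than $1/2$. It cannot also lie within $\varepsilon$ of $p_k$ with probability at least $2/3$. $\square$

**Remark 3.6.** Restrict the same retractions to a large ball about their common fixed point, and take $f\equiv u$. By Theorem 3.1(i), the iteration (1.1) then solves (2.3) to accuracy $\varepsilon$ with $O(\varepsilon^{-q/(q-1)})$ evaluations, uniformly in $k$, where $q=\min\{s,2\}$. So, of the two extensions (2.3) and (3.9) of Moudafi's inequality to $L^s$, $s\ne2$, only the first can be solved with a guaranteed accuracy. Theorem 3.5 does not exclude methods for (3.9) that converge without a stopping rule.

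**Remark 3.7.** The coefficient $\kappa$ affects only the constants in Theorems 3.1 and 3.3. Its appearance in the exponent of Theorem 1.1 comes from the choice $\alpha_n=1/n$. Our lower bounds use sets of arbitrarily large dimension and make no claim in a fixed finite dimension. We do not know whether the conclusion of Corollary 3.2(a) holds, up to constants, in every infinite-dimensional Banach space.
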